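# Active Learning from Noisy Oracles That Abstain by a Smooth Confidence Score

Claude

*Autonomous unpublished manuscript*

***Abstract*— An active learner searches for a threshold on $[0,1]$ by querying an oracle that may flip labels or abstain. Suppose that at distance $\Delta$ from the threshold the oracle answers with probability $\Omega(\Delta^\alpha)$, and an answer is correct with probability $\frac12+\Omega(\Delta^\beta)$. Yan, Chaudhuri and Javidi showed that accuracy $\epsilon$ then costs $\tilde\Theta(\epsilon^{-\alpha-2\beta})$ queries, and concluded that abstentions reveal little.**

**We determine how far this rate can be improved when the threshold is bounded away from the endpoints and the answer probability is an unknown nondecreasing function (the profile) of the magnitude of an unknown smooth score. Our lower and upper bounds match up to logarithmic factors, for learners that know the parameters of the class. For scores of Hölder order $\gamma$, the exponent is $2\beta+\alpha/\bar\gamma+\min\{\alpha,2\}(1-\beta-1/\bar\gamma)_+$. Here $\bar\gamma=\min\{\gamma,2\}$ for unrestricted profiles and $\bar\gamma=\gamma$ for doubling profiles, and an explicit formula interpolates between the two. For analytic scores, doubling constant $D\ge2^\alpha$ and $\beta\ge1$, the cost is $\epsilon^{-2\beta}\exp\sqrt{\alpha\ln D\,\ln(1/\epsilon)}$.**

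## I. Introduction

An active learner chooses the examples it wants labeled, and tries to locate a decision boundary with few queries. Near the boundary a labeler is more likely to make a mistake or to decline to answer. Yan, Chaudhuri and Javidi [9] modeled both effects for thresholds, with an exponent $\alpha$ for abstention and an exponent $\beta$ for noise. Their algorithm repeats any query on which the oracle abstains, and uses $\tilde O(\epsilon^{-\alpha-2\beta})$ queries. They also prove a matching lower bound, from which they infer that an abstention holds little information.

That lower bound uses an abstention rate designed to be the same for two different thresholds. A natural labeler has less freedom. It forms a signed confidence score, such as a logit, and answers when the magnitude of the score exceeds a private, possibly random, cutoff. The zone in which it mostly abstains then surrounds the threshold. The score need not be linear, so the zone need not be centered there. We ask how much the learner can gain from such a labeler when it knows neither the score nor the law of the cutoff, which we call the *profile*.

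We answer this question, up to logarithmic factors, for thresholds in $[\frac14,\frac34]$. The table gives the query complexity when $\beta\ge1$. Section IV covers all $\alpha>0$ and $\beta\ge0$.

| Score | Profile $g$ | Queries |
|---|---|---|
| bi-Lipschitz | unrestricted or doubling | $\epsilon^{-2\beta-\alpha}$ |
| Hölder of order $\gamma\ge2$, or analytic | unrestricted | $\epsilon^{-2\beta-\alpha/2}$ |
| Hölder of order $\gamma$ | doubling: $g(2u)\le Dg(u)$ | $\epsilon^{-2\beta-\alpha/\gamma}$ |
| analytic | $g(2u)\le Dg(u)^\nu$, $0<\nu<1$ | $\epsilon^{-2\beta-\alpha(1-\nu)/2}$ |
| analytic | doubling | $\epsilon^{-2\beta}\exp\sqrt{\alpha\ln D\ln(1/\epsilon)}$ |

The analysis leads to two conclusions. First, any smoothness beyond Lipschitz makes abstentions polynomially useful, provided $\beta>0$ or $\alpha>2$. Second, the gain is limited by how abruptly the oracle can pass from abstaining to answering. A profile that is constant except for one jump reveals only two points, and then nothing beyond two derivatives of the score helps. Each further jump that the oracle is forced to make lets the learner use two more derivatives, at a discount that we compute exactly.

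## II. Related Work

Castro and Nowak [2] studied the model without abstention, where the query complexity is $\tilde\Theta(\epsilon^{-2\beta})$ for $\beta>0$. Abstention was added in [9].

The closest work is the sequel [10], which introduced the idea of comparing answer rates to locate the threshold. It assumes that the answer rate is a monotone function of the distance to the threshold, which is the case of a linear score. Its algorithm needs no parameters and uses $\tilde O(\epsilon^{-\alpha-2\beta})$ queries. The bound improves to $\tilde O(\epsilon^{-\alpha})$ if the answer rate also falls by a constant factor at every scale, and this is shown to be tight for $\alpha\le2$.

We allow nonlinear scores and profiles with flat pieces. For such oracles the best previous upper bound we know of is still $\tilde O(\epsilon^{-\alpha-2\beta})$. The lower bound $\Omega(\epsilon^{-\alpha-2\beta})$ in [10] permits thresholds at the ends of $[0,1]$, and Section IV-A explains why this matters.

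Setoudehtazangi and McLachlan [6] study informative abstention in a correctly specified parametric model. In [7], [11] it is the classifier that abstains, which is a different problem.

Several of our tools are classical. Burkholder [1] showed that the speed of the Kiefer–Wolfowitz procedure depends on the asymmetry of the regression function near its maximum, and Fabian [4] used extrapolation to exploit higher smoothness. Chernoff [3] estimated a mode by the center of an interval. Karp and Kleinberg [5] analyzed noisy binary search for a level crossing. These works do not treat an oracle's abstentions, and in our setting the smooth function is seen only through a profile that may be discontinuous. Our lower bound uses Le Cam's method [8], as in [2], [9]. Its new ingredient is a staircase profile paired with a perturbation of the score that vanishes at every step.

## III. Preliminaries

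The instance space is $[0,1]$, and the true label of $x$ is $\mathbb I(x\ge\theta^*)$. A query at $x$ returns $Y\in\{0,1,\perp\}$, independently of the past. Write $a(x)=P(Y\ne\perp\mid x)$ for the answer rate. We use the convention $0^0=1$.

Our first assumption is that of [9] in the case where abstention affects the exponent ($C_1=1$ in their notation).

**Assumption 1.** *For constants $\alpha>0$, $\beta\ge0$, $C_2\in(0,1]$ and $C_3\in(0,\frac12]$, and for all $x$:*

- *(abstention) $a(x)\ge C_2|x-\theta^*|^\alpha$.*
- *(noise) $P(Y\neq\mathbb I(x\ge\theta^*)\mid x,Y\ne\perp)\le\frac12-C_3|x-\theta^*|^\beta$.*

The second assumption has parameters $\gamma\in[1,\infty]$, $H\ge2$, $\nu\in[0,1]$ and $D\ge2^\alpha$.

**Assumption 2.** *We have $\theta^*\in[\frac14,\frac34]$ and $a(x)=g(|s(x)|)$, where:*

- *(score) $s\in C^1[0,1]$, $s(\theta^*)=0$ and $\frac12\le s'\le2$. If $\gamma<\infty$, put $p=\lceil\gamma\rceil-1$; then $|s^{(i)}|\le H$ for $1\le i\le p$, and $|s^{(p)}(x)-s^{(p)}(x')|\le H|x-x'|^{\gamma-p}$. If $\gamma=\infty$, then $s$ is analytic, with $|s^{(i)}|\le H^i\,i!$ for all $i\ge1$.*
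- *(profile) $g:[0,\infty)\to[0,1]$ is nondecreasing, and $g(2u)\le D\,g(u)^\nu$ for all $u$.*

The last inequality is vacuous for $\nu=0$. For $\nu=1$ it is the usual doubling condition. The bound $D\ge2^\alpha$ ensures that the power law $\min\{1,u^\alpha\}$ is an admissible profile.

The learner knows the parameters of both assumptions, but not $\theta^*$, $s$, $g$ or the noise rates. Let $\Lambda(\epsilon,\delta)$ be the least $n$ for which some randomized algorithm making at most $n$ queries achieves $P(|\hat\theta-\theta^*|>\epsilon)\le\delta$ on every oracle satisfying both assumptions.

*a) Notation.* Constants may depend on the parameters, but not on $\epsilon$, $\delta$ or the oracle. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(1/\epsilon)$. Define the *effective smoothness*

$$
\bar\gamma=\sum_{j\ge1}\gamma_j\,\nu^{j-1},\qquad\text{where}\quad\gamma_j=\min\{2,(\gamma-2j+2)_+\}.
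$$

Thus $\bar\gamma=\min\{\gamma,2\}$ if $\nu=0$, $\bar\gamma=\gamma$ if $\nu=1$, and $\bar\gamma=2/(1-\nu)$ if $\gamma=\infty$. Put

$$
T=\begin{cases}\epsilon^{1/\bar\gamma}&\bar\gamma<\infty,\\[2pt] \exp\big(-\sqrt{\alpha^{-1}\ln D\,\ln(1/\epsilon)}\big)&\bar\gamma=\infty,\end{cases}
\qquad
N(\epsilon)=\min_{0<\tau\le T}\ \tau^{-\alpha}\max\Big\{\epsilon^{-2\beta},\frac{\tau^2}{\epsilon^2}\Big\}.
$$

Let $\sigma=\epsilon^{1-\beta}$. The minimum is attained at $\tau_*=\min\{T,\sigma\}$ if $\alpha\le2$, and at $\tau_*=T$ otherwise. Hence

$$
N(\epsilon)=\begin{cases}T^{-\alpha}\epsilon^{-2\beta}&T\le\sigma,\\ \sigma^{2-\alpha}\epsilon^{-2}&T>\sigma,\ \alpha\le2,\\ T^{2-\alpha}\epsilon^{-2}&T>\sigma,\ \alpha>2.\end{cases}\tag{1}
$$

Finally, the *ladder* starting at $t\in(0,1)$ is the sequence

$$
t_1=t,\qquad t_{j+1}=D^{1/\alpha}\,t_j^{\nu}.
$$

It satisfies $t_{j+1}^\alpha=D(t_j^\alpha)^\nu$. It at least doubles at each step until it reaches $1$, and it stays above $1$ afterwards.

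## IV. Results

We show that $N(\epsilon)$ is the query complexity up to logarithmic factors. Section IV-A gives the lower bound and Section IV-B gives the algorithm. The proofs are in the appendix.

### A. Lower Bounds

**Theorem 3.** *Under Assumptions 1 and 2 there is a constant $c>0$ such that, for all sufficiently small $\epsilon$ and all $\delta\le\frac18$,*

$$
\Lambda(\epsilon,\delta)\ge c\,N(\epsilon)\ln(1/\delta).
$$

*If $\gamma=\infty$ and $0<\nu<1$, the constant $c$ is replaced by a negative power of $\ln(1/\epsilon)$. The bound holds even if the learner is told the profile.*

The simplest case of the construction shows why smoothness saturates at two. Let $z=x-\frac12$, let $r$ be a large multiple of $\sqrt\epsilon$, and consider the quadratic scores

$$
s_\pm(x)=z\mp2\epsilon\,(1-z^2/r^2).
$$

Their zeros are more than $2\epsilon$ apart, but both satisfy $|s_\pm|<r$ exactly when $|z|<r$. Let the oracle answer with probability $(2r)^\alpha$ when $|s_\pm|<r$, and with probability one otherwise. The two oracles then abstain identically. Only labels can separate them, and this takes order $\epsilon^{-\alpha/2-2\beta}$ queries.

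When $\nu>0$, such a large jump is forbidden. The profile must climb a staircase, and the perturbation of the score must vanish at every step. The quantity $T$ is, up to lower-order factors, the largest scale the adversary needs for the first step in order to move the threshold by $\epsilon$.

The threshold has to be kept away from the endpoints for any improvement on [9] to be possible. To see this, take $\theta^*\in\{0,3\epsilon\}$ and $s(x)=x-\theta^*$. Use the profiles $g_0(u)=\min\{1,\max\{u,6\epsilon\}^\alpha\}$ and $g_0(u+3\epsilon)$, respectively. Both are doubling, and both give $a(x)=g_0(x)$. With flipping probability $\frac12-C_3\max\{x,3\epsilon\}^\beta$, Lemma 7 and inequality (2) below give the lower bound $\Omega(\epsilon^{-\alpha-2\beta})$.

### B. Algorithm and Analysis

Algorithm 1 has two procedures. FindEdge locates one end of the zone where the answer rate is at most $q$. It uses answer counts to decide whether a point lies outside the zone, and labels to decide on which side. If the zone is empty, the labels lead it to $\theta^*$.

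LearnThreshold finds the zones at $k$ levels. The levels carry a random multiplier, so that they are unlikely to be close to a value at which the profile is flat. The procedure then treats the midpoint of a zone as a function of its squared half-width, and extrapolates to width zero. The values of $\tau,k,\epsilon_0,n$ are set in Appendix B.

---

**Algorithm 1** Extrapolating the midpoints of abstention zones.

**procedure** FindEdge$(q,\varsigma)$

1. Set $(x_{\rm in},x_{\rm out})\leftarrow(0,1)$ if $\varsigma=+1$, and $(x_{\rm in},x_{\rm out})\leftarrow(1,0)$ if $\varsigma=-1$.
2. Repeat the following test $\lceil\log_2(1/\epsilon_0)\rceil$ times:
   - Query $x=(x_{\rm in}+x_{\rm out})/2$ a total of $n$ times.
   - Let $A$ be the number of answers, and let $B$ be the number of 1s minus the number of 0s.
   - If $A>nq$ and $\varsigma B>0$, set $x_{\rm out}\leftarrow x$. Otherwise set $x_{\rm in}\leftarrow x$.
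3. Return $x_{\rm out}$.

**procedure** LearnThreshold$(\epsilon)$

1. Let $t_1,\dots,t_k$ be the ladder starting at $\tau$. Draw $U$ uniformly from $[1,2]$ and set $q_j\leftarrow Ut_j^\alpha$.
2. For $j=1,\dots,k$:
   - Set $\hat R_j\leftarrow$ FindEdge$(q_j,+1)$ and $\hat L_j\leftarrow$ FindEdge$(q_j,-1)$.
   - Set $\hat m_j\leftarrow(\hat R_j+\hat L_j)/2$ and $\hat w_j\leftarrow(\hat R_j-\hat L_j)/2$.
3. If $\hat w_1\le\epsilon/2$, return $\hat m_1$.
4. Return $\sum_j\lambda_j\hat m_j$, where $\lambda_j=\prod_{i\ne j}\hat w_i^2/(\hat w_i^2-\hat w_j^2)$. If this is undefined, return $\frac12$.

---

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $\epsilon$ is sufficiently small and $\delta\le\frac18$. The median of $O(\ln(1/\delta))$ independent runs of LearnThreshold is within $\epsilon$ of $\theta^*$ with probability at least $1-\delta$. The total number of queries is $\tilde O(N(\epsilon)\ln(1/\delta))$.*

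The two terms in $N(\epsilon)$ correspond to the two parts of the test. At answer rate $\tau^\alpha$, determining a label at distance $\epsilon$ from the threshold costs $\tau^{-\alpha}\epsilon^{-2\beta}$ queries. Locating the edge of a zone of width $\tau$ to within $\epsilon$ costs $\tau^{-\alpha}(\tau/\epsilon)^2$. The constraint $\tau\le T$ keeps the extrapolation bias below $\epsilon$.

Substituting $T$ into (1) gives the rates explicitly.

**Corollary 5.** *Under Assumptions 1 and 2, fix $\delta\le\frac18$. If $\bar\gamma<\infty$, then $\Lambda(\epsilon,\delta)=\tilde\Theta(\epsilon^{-\kappa})$, where*

$$
\kappa=2\beta+\frac{\alpha}{\bar\gamma}+\min\{\alpha,2\}\Big(1-\beta-\frac1{\bar\gamma}\Big)_+ .
$$

*If $\gamma=\infty$ and $\nu=1$, put $W=\exp\sqrt{\alpha\ln D\,\ln(1/\epsilon)}$. Then*

$$
\Lambda(\epsilon,\delta)=\begin{cases}\tilde\Theta(\epsilon^{-2\beta}W)&\beta\ge1,\\ \tilde\Theta(\epsilon^{-2}W^{1-2/\alpha})&\beta<1,\ \alpha>2,\\ \tilde\Theta(\epsilon^{-2\beta-\alpha(1-\beta)})&\beta<1,\ \alpha\le2.\end{cases}
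$$

In terms of a budget of $n$ queries, the optimal error in the first case is $\tilde\Theta(n^{-1/\kappa})$. The exponent $\kappa$ is smaller than the exponent $\alpha+2\beta$ of [9] exactly when $\gamma>1$ and either $\beta>0$ or $\alpha>2$.

For example, take $\alpha=2$ and $\beta=1$, where [9] gives exponent $4$. For $\gamma=4$, the exponent is $3$ when $\nu=0$, $8/3$ when $\nu=\frac12$, and $5/2$ when $\nu=1$. There can be a gain even with perfect labels. For $\alpha=4$, $\beta=0$ and $\gamma=2$, the exponent falls from $4$ to $3$.

The factor $W$ grows faster than every power of $\ln(1/\epsilon)$, so it is not an artifact of the logarithms we ignore. It arises because $k$ doubling steps determine the zero of an analytic score to within $e^{-\Theta(k^2)}$, while the answer rate at the lowest step is $D^{-k}$.

## V. Conclusion

We have found, up to logarithmic factors, the query complexity of learning an interior threshold from a noisy oracle that abstains according to a smooth confidence score. It depends on the smoothness of the score and the abruptness of the profile through a single radius $T$. Our algorithm needs the parameters of the class, and we have not determined the cost of adapting to them. We have also left open higher dimensions, and oracles whose flipping rate is tied to the same score.

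## Appendix

### A. Proofs for the Lower Bound

We begin with an estimate on ladders that is also used for the upper bound.

**Lemma 6.** *Fix constants $\bar t\in(0,1]$, $M>0$ and $c>0$. For the ladder starting at $t$, let $k(t)$ be the number of indices $j$ with $t_j<\bar t$ and $\gamma_j>0$, and let*

$$
\Pi(t)=\prod_{j\le k(t)}(Mt_j)^{\gamma_j}.
$$

*Then $k(t)=O(\ln(1/t))$. Moreover there is $F\ge4$ such that, for all small $\epsilon$,*

$$
\Pi(FT)\ge\epsilon/c,\qquad\text{and}\qquad\Pi(t)\le c\,\epsilon\ \text{ for all }t\le T/F .
$$

*The factor $F$ is a constant, except when $\gamma=\infty$ and $0<\nu<1$, where it is a power of $\ln(1/\epsilon)$.*

*Proof.* The bound on $k=k(t)$ holds because the ladder doubles. Let $\ell=\ln(1/t)\to\infty$ and $\xi=D^{1/\alpha}$. Then

$$
\ln t_j=-\nu^{j-1}\ell+(1+\nu+\dots+\nu^{j-2})\ln\xi .
$$

If $\nu=0$, then $k=1$. If $\nu>0$ and $\gamma<\infty$, then $k=\lceil\gamma/2\rceil$ for small $t$. In both cases $\Pi(t)$ is a constant times $t^{\bar\gamma}$.

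If $\gamma=\infty$ and $0<\nu<1$, then $\ln t_j=-\nu^{j-1}\ell+O(1)$ uniformly in $j$. Since $t_{k+1}\ge\bar t$, we have $\nu^k\ell=O(1)$. Also $t_j\ge1$ whenever $j\ge2$ and $\nu^{j-1}\ell\le\ln\xi$, so $k=O(\ln\ell)$. Therefore

$$
\ln\Pi(t)=-2\ell\,\frac{1-\nu^k}{1-\nu}+O(k)=-\bar\gamma\ell+O(\ln\ell).
$$

If $\gamma=\infty$ and $\nu=1$, then $k=\ell/\ln\xi+O(1)$, and

$$
\ln\Pi(t)=-2k\ell+k(k-1)\ln\xi+O(k)=-\ell^2/\ln\xi+O(\ell).
$$

In each case the leading term of $\ln\Pi$ equals $\ln\epsilon$ at $t=T$. Changing $\ell$ by $\ln F$, with $F$ as stated, changes the leading term by more than the error term plus $|\ln c|$. In the last case the change is of order $\ell\ln F$, so a constant $F$ suffices. The resulting upper bounds on $\Pi(t)$ are increasing in $t$ for small $t$, which gives the claim for all $t\le T/F$. ∎

For two oracles with response laws $P_\pm(\cdot\mid x)$, define

$$
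h(x)=1-\sum_y\sqrt{P_+(y\mid x)P_-(y\mid x)} .
$$

The next lemma is the Hellinger form of Le Cam's method.

**Lemma 7.** *Suppose two oracles have thresholds more than $2\epsilon$ apart, and $h(x)\le h\le\frac12$ for all $x$. An algorithm that is $\epsilon$-accurate on both with probability at least $1-\delta$, where $\delta\le\frac18$, needs a budget of at least $\ln(1/\delta)/(12h)$ queries.*

*Proof.* We may assume the algorithm makes exactly $n$ queries. Given the past, it chooses its next query and its output in the same way under both oracles. Summing out the responses from last to first shows that the laws $Q_\pm$ of the transcript satisfy $\int\sqrt{dQ_+dQ_-}\ge(1-h)^n\ge e^{-2nh}$.

By Cauchy–Schwarz, $\int\min(dQ_+,dQ_-)\ge\frac12\big(\int\sqrt{dQ_+dQ_-}\big)^2$. No output is accurate for both thresholds, so $2\delta\ge\frac12e^{-4nh}$. Finally, $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$ for $\delta\le\frac18$. ∎

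Suppose that at $x$ both oracles flip the true label with probability $\frac12-b$. Suppose also that their answer rates $a_\pm$ are either equal or both at most $\frac12$. Then $|\sqrt{1-a_+}-\sqrt{1-a_-}|\le|\sqrt{a_+}-\sqrt{a_-}|$. Together with $1-\sqrt{1-4b^2}\le4b^2$, this gives

$$
h(x)\le(\sqrt{a_+}-\sqrt{a_-})^2+4b^2\max\{a_+,a_-\}\cdot\mathbb I(\text{the true labels of }x\text{ differ}).\tag{2}
$$

*Proof of Theorem 3.* Apply Lemma 6 with $\bar t=1$, $M=\frac14$ and a small constant $c\le\frac14$. Take the ladder starting at $t_1=FT$, and write $k=k(t_1)$ and $\Pi=\Pi(t_1)$. Then $\epsilon\le c\Pi\le ct_1/4$.

Let $K$ be the number of indices with $t_j<1$. Put $r_j=t_j/2$ and $z=x-\frac12$.

**The scores.** Fix a smooth even function $\chi$ with values in $[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define

$$
s_\pm(x)=z\mp2\epsilon\,\phi(z),\qquad
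\phi(z)=\begin{cases}\chi(z/r_k)\prod_{j<k}(1-z^2/r_j^2)&\gamma\le2K,\\[2pt] \prod_{j\le K}(1-z^2/r_j^2)&\gamma>2K.\end{cases}
$$

In the first case $k=\lceil\gamma/2\rceil$, and we can write $2\epsilon\phi(z)=\mu\,\Phi(z/r_k)$ with

$$
\mu=\frac{2\epsilon\,r_k^{2(k-1)}}{\prod_{j<k}r_j^2},\qquad\Phi(v)=\chi(v)\prod_{j<k}\Big(\frac{r_j^2}{r_k^2}-v^2\Big).
$$

The derivatives of $\Phi$ up to order $\lceil\gamma\rceil$ are bounded by a constant depending only on $\gamma$. So the derivatives of $2\epsilon\phi$ of order at most $\gamma$, and its Hölder seminorm of order $\gamma$, are at most a constant times

$$
\mu\,r_k^{-\gamma}=\frac{2\epsilon}{\prod_{j\le k}r_j^{\gamma_j}}\le\frac{2\epsilon}{\Pi}\le2c .
$$

For small $c$, the scores therefore have the slope and smoothness required by Assumption 2.

In the second case $k=K$, and $\gamma_j=2$ for all $j\le K$. For complex $|z|\le\frac32$ we have $|\phi(z)|\le\prod_{j\le K}(10/t_j^2)\le1/\Pi$. Cauchy's estimate gives $|2\epsilon\phi^{(i)}|\le2c\,i!\le i!/2$ on $[-\frac12,\frac12]$. This suffices when $\gamma=\infty$. For finite $\gamma$ and small $\epsilon$, the second case occurs only when $\nu=0$. Then $K=1$ and $s_\pm$ is a quadratic with $|s_\pm'-1|\le\frac12$ and $|s_\pm''|\le1$, which also suffices.

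In both cases $\phi$ is even, $\phi(\pm r_j)=0$ for all $j\le K$, and $0\le\phi\le1$ on $[-r_1,r_1]$. On $[-r_1/2,r_1/2]$ we have $\phi\ge1-z^2\sum_{j\le K}r_j^{-2}\ge\frac23$. Since $2\epsilon\le r_1/2$, the zeros of the scores are $\theta_\pm=\frac12\pm z_0$ for some $z_0\in(\epsilon,2\epsilon]$. Since the scores are increasing and equal $z$ at $z=\pm r_j$,

$$
|s_\pm(x)|<r_j\iff|z|<r_j\qquad(j\le K).\tag{3}
$$

**The profile.** Let $\tau=t_1/4$ if $T\le\sigma$, and $\tau=\sigma$ otherwise. In both cases $\epsilon\le\tau\le t_1/4$. Both oracles use the profile

$$
g(u)=\begin{cases}\big(4\min\{\max\{u,\tau\},\,t_1/4\}\big)^\alpha&u<r_1,\\ t_j^\alpha&r_{j-1}\le u<r_j,\quad2\le j\le K,\\ 1&u\ge r_K.\end{cases}
$$

It is nondecreasing, and it equals $t_1^\alpha$ on $[t_1/4,r_1)$. We check the growth condition.

- If $u<t_1/4$, then $g(2u)\le2^\alpha g(u)\le Dg(u)^\nu$.
- If $t_1/4\le u<r_K$, then $g(u)=t_j^\alpha$ for some $j\le K$ with $u<r_j$. Hence $2u<r_{j+1}$, and $g(2u)\le t_{j+1}^\alpha=Dg(u)^\nu$.
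- If $u\ge r_K$, the condition is trivial.

Also $g(u)\ge\min\{1,(2u)^\alpha\}$ and $|s_\pm(x)|\ge|x-\theta_\pm|/2$. So the answer rates $a_\pm=g(|s_\pm|)$ satisfy Assumption 1.

**The noise.** Each oracle flips its true label with probability $\frac12-b(x)$, where $b(x)=C_3(|z|+2\epsilon)^\beta$. This satisfies Assumption 1, because $|x-\theta_\pm|\le|z|+2\epsilon\le1$.

**The information in one query.** By (3), $a_+=a_-$ whenever $|z|\ge r_1$.

For $|z|<r_1$, both answer rates are at most $t_1^\alpha\le\frac12$, and the scores differ by at most $4\epsilon$. On $[0,r_1)$ the function $\sqrt g$ is constant if $\tau=t_1/4$. Otherwise it has Lipschitz constant $O(\max\{\tau^{\alpha/2-1},t_1^{\alpha/2-1}\})$ there.

The true labels differ only where $|z|\le2\epsilon$. At such points $|s_\pm|\le4\epsilon$, so $a_\pm\le(16\tau)^\alpha$, and also $b\le C_3(4\epsilon)^\beta$.

We now apply (2). If $T\le\sigma$, then $h(x)=O(t_1^\alpha\epsilon^{2\beta})$. If $T>\sigma$, then $\tau^\alpha\epsilon^{2\beta}=\epsilon^2\sigma^{\alpha-2}$, so

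$$
h(x)=O\big(\epsilon^2\max\{\sigma^{\alpha-2},t_1^{\alpha-2}\}\big).
$$

Comparing with (1), we get $\sup_xh(x)=O(F^\alpha/N(\epsilon))$ in every case. This tends to zero, since $F^\alpha/N(\epsilon)\le t_1^\alpha$. Lemma 7 now gives the theorem. The two oracles share the profile $g$, so revealing it does not affect the argument. ∎

### B. Proof for the Upper Bound

For $0\le w\le\frac18$, let $m(w)$ be the unique $m\in[\theta^*-w,\theta^*+w]$ with

$$
s(m+w)+s(m-w)=0 .
$$

It exists because the left side is increasing in $m$ and changes sign on that interval. As $w$ grows, $m(w)+w$ increases and $m(w)-w$ decreases. Hence $m$ is $1$-Lipschitz.

**Lemma 8.** *Let $\rho=1/(20H^2)$ and $C_4=4H+1/\rho$. For every $k\ge1$ there is a polynomial $P$ of degree less than $k$, with $P(0)=\theta^*$, such that*

$$
|m(w)-P(w^2)|\le(C_4w)^{\min\{\gamma,2k\}}\qquad\text{for }0\le w\le\rho/2 .
$$

*Proof.* Let $\tilde s(\theta^*+v)=\sum_{i\ge1}c_iv^i$ be the Taylor series of $s$ if $\gamma=\infty$, and its Taylor polynomial of degree $\max\{p,1\}$ otherwise. Then $c_1\ge\frac12$ and $|c_i|\le H^i$. For complex $v,w$ with $|v|,|w|\le\rho$, put

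$$
f(v,w)=\tilde s(\theta^*+v+w)+\tilde s(\theta^*+v-w).
$$

Then $|f(v,w)-2c_1v|\le2\sum_{i\ge2}(2H\rho)^i\le16H^2\rho^2<\rho$.

By Rouché's theorem, $f(\cdot,w)$ has exactly one zero $v(w)$ in $|v|<\rho$, and this zero is holomorphic in $w$. By uniqueness it is even, it is real for real $w$, and $v(0)=0$. The Schwarz lemma gives $|v(w)|\le|w|$.

By Cauchy's estimate, the coefficient of $w^{2i}$ in $v$ has modulus at most $\rho^{1-2i}$. Let $P(w^2)$ be $\theta^*$ plus the terms with $i<k$. Then

$$
|\theta^*+v(w)-P(w^2)|\le(w/\rho)^{2k}\qquad\text{for }0\le w\le\rho/2 .
$$

If $\gamma=\infty$, then $\tilde s=s$ at the points involved, so $m(w)=\theta^*+v(w)$ and we are done.

If $\gamma<\infty$, then $|s(x)-\tilde s(x)|\le H|x-\theta^*|^\gamma$. So $|s(m+w)+s(m-w)|\le2H(2w)^\gamma$ at $m=\theta^*+v(w)$. The function $m\mapsto s(m+w)+s(m-w)$ has derivative at least $1$, and therefore $|m(w)-\theta^*-v(w)|\le2H(2w)^\gamma$. Adding the two bounds proves the lemma. ∎

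**Parameters.** Define the constants

$$
C_5=(4/C_2)^{1/\alpha},\qquad C_6=\prod_{l\ge1}(1-1.44^{-l})^{-2}.
$$

Apply Lemma 6 with $\bar t=\rho/(4C_5)$, $M=4C_4C_5$ and $c=1/(2C_6)$. Set

$$
\tau=\min\{\tau_*,T/F\},\qquad k=k(\tau),\qquad\epsilon_0=\min\Big\{\tau,\ \frac{\epsilon}{3600\,C_6(1+C_5)}\Big\},\qquad\eta=\frac{\epsilon_0}{40k\,\tau\ln(2/\tau)} .
$$

Then $\Pi(\tau)\le\epsilon/(2C_6)$ and $\eta\le\frac12$. Also $\tau=\Omega(\epsilon)$, so $\epsilon_0=\Theta(\epsilon)$. One run performs $S=2k\lceil\log_2(1/\epsilon_0)\rceil$ tests, and each test uses

$$
n=\Big\lceil\tau^{-\alpha}\big(4\eta^{-2}+C_3^{-2}\epsilon_0^{-2\beta}\big)\ln(20S)\Big\rceil
$$

queries. Since $\tau_*/F\le\tau\le\tau_*$, one run makes $Sn=\tilde O(N(\epsilon))$ queries.

**Zones.** For a level $q$, let $u(q)=\sup(\{0\}\cup\{u:g(u)\le q\})$. Suppose $q\le3t_j^\alpha$ for some $j\le k$. Then $a(\theta^*\pm C_5t_j)\ge4t_j^\alpha>q$. Hence the points

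$$
L(q)=s^{-1}(-u(q)),\qquad R(q)=s^{-1}(u(q))
$$

exist and lie within $C_5t_j$ of $\theta^*$. The answer rate is at most $q$ on $(L(q),R(q))$, and it exceeds $q$ outside $[L(q),R(q)]$.

Let $w(q)=(R(q)-L(q))/2$. The midpoint of the zone is then $m(w(q))$. Write $w_j=w(q_j)$, so that $w_j\le C_5t_j$.

These zones grow geometrically. If $u<u(q_j)$, then $g(2u)\le Dq_j^\nu\le q_{j+1}$, where we used $U\ge1$. So $u(q_{j+1})\ge2u(q_j)$. Since $\frac12\le s'\le2$,

$$
R(q_{j+1})-R(q_j)\ge u(q_j)/2\ge(R(q_j)-\theta^*)/4,
$$

and the same holds on the left. Thus

$$
w_{j+1}\ge\tfrac54w_j\qquad(j<k).\tag{4}
$$

**Lemma 9.** *With probability at least $\frac45$, for every $j\le k$, both $|\hat m_j-m(w_j)|$ and $|\hat w_j-w_j|$ are at most*

$$
e_j=9\epsilon_0(1+w_j/\tau).
$$

*Proof.* Write $q^\pm=(1\pm\eta)q$.

**The random levels.** The function $G(q)=\ln(\tau+w(q))$ is nondecreasing, and it varies by at most $\ln(2/\tau)$. Put $Q=t_j^\alpha$ and $d=2\eta Q$. The level $q_j$ is uniform on $[Q,2Q]$, and $|q_j^\pm-q_j|\le d\le Q$. Hence

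$$
\mathbb E\,[G(q_j^+)-G(q_j^-)]\le\frac1Q\Big(\int_{2Q-d}^{2Q+d}G-\int_{Q-d}^{Q+d}G\Big)\le4\eta\ln(2/\tau).
$$

By Markov's inequality and a union bound, with probability at least $\frac9{10}$ we have $G(q_j^+)-G(q_j^-)\le\epsilon_0/\tau\le1$ for all $j$. Since $e^x-1\le2x$ on $[0,1]$, this implies

$$
w(q_j^+)-w(q_j^-)\le2\epsilon_0(1+w_j/\tau).\tag{5}
$$

**The tests.** Call a test at point $x$ and level $q$ *good* if the following three statements hold.

1. If $a(x)\le q^-$, then $A\le nq$.
2. If $a(x)>q^+$, then $A>nq$.
3. If $a(x)>q^-$ and $|x-\theta^*|\ge\epsilon_0$, then $B$ has the same sign as $x-\theta^*$.

Condition on $U$ and on the past. At most one of the first two statements applies, and by the Chernoff bound it fails with probability at most $e^{-n\eta^2q/4}$.

For the third statement, let the flipping probability at $x$ be $\frac12-b$, and write $a=a(x)$. The Chernoff bound gives failure probability at most

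$$
\big(1-a+a\sqrt{1-4b^2}\big)^n\le e^{-2nab^2}\le e^{-nqC_3^2\epsilon_0^{2\beta}} .
$$

Since $q\ge\tau^\alpha$, both bounds are at most $1/(20S)$. So all tests are good with probability at least $\frac9{10}$.

**The search.** Suppose all tests are good, and consider FindEdge$(q,+1)$.

If $x>R(q^+)+\epsilon_0$, statements 2 and 3 show that $x$ is assigned to $x_{\rm out}$.

Conversely, suppose $x$ is assigned to $x_{\rm out}$. Then $a(x)>q^-$ by statement 1, and $x>\theta^*-\epsilon_0$ by statement 3. So either $x\ge R(q^-)$, or $\theta^*-\epsilon_0<x\le L(q^-)$. In the latter case $u(q^-)\le2\epsilon_0$, and hence $R(q^-)\le\theta^*+4\epsilon_0$. In both cases $x\ge R(q^-)-5\epsilon_0$.

Thus $x_{\rm in}\le R(q^+)+\epsilon_0$ and $x_{\rm out}\ge R(q^-)-5\epsilon_0$ throughout the search. At the end $0\le x_{\rm out}-x_{\rm in}\le\epsilon_0$, so

$$
|x_{\rm out}-R(q)|\le5\epsilon_0+R(q^+)-R(q^-)\le5\epsilon_0+2\big(w(q^+)-w(q^-)\big).
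$$

For $q=q_j$, this is at most $e_j$ by (5). The left edge is handled in the same way, and the lemma follows. ∎

*Proof of Theorem 4.* Assume the event of Lemma 9. Put $\bar e=9(1+C_5)\epsilon_0$, so that $\bar e\le\epsilon/(400C_6)$. Since $w_1\le C_5\tau$, we have $e_1\le\bar e$.

If $\hat w_1\le\epsilon/2$, then

$$
|\hat m_1-\theta^*|\le e_1+w_1\le2\bar e+\epsilon/2\le\epsilon .
$$

Otherwise $w_1\ge\epsilon/4$. Using $w_1\le C_5\tau$ and $w_j\ge w_1$, we get

$$
e_j\le\bar e\,w_j/w_1\le w_j/100 .\tag{6}
$$

By (4) and (6), $\hat w_{j+1}\ge1.2\,\hat w_j$ and $\hat w_j\le2C_5t_j\le\rho/2$. The first of these inequalities bounds the extrapolation weights:

$$
|\lambda_j|\le C_6\prod_{i<j}(\hat w_i/\hat w_j)^2\le C_6(\hat w_1/\hat w_j)^2.\tag{7}
$$

Let $P$ be the polynomial of Lemma 8. The $\lambda_j$ are the Lagrange weights at $0$ for the nodes $\hat w_j^2$, so $\sum_j\lambda_jP(\hat w_j^2)=\theta^*$. The output $\hat\theta$ therefore satisfies

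$$
|\hat\theta-\theta^*|\le\sum_j|\lambda_j|\,|\hat m_j-m(\hat w_j)|+\sum_j|\lambda_j|\,|m(\hat w_j)-P(\hat w_j^2)| .\tag{8}
$$

For the first sum, the Lipschitz property of $m$ and (6) give $|\hat m_j-m(\hat w_j)|\le2e_j\le4\bar e\,\hat w_j/\hat w_1$. By (7), the sum is at most

$$
4C_6\bar e\sum_j\hat w_1/\hat w_j\le24C_6\bar e\le\epsilon/2 .
$$

For the second sum, let $\gamma'=\min\{\gamma,2k\}$. Then $\gamma'=\sum_{i\le k}\gamma_i$, and $\gamma_i=2$ for $i<k$. By (7) and Lemma 8, the $j$-th term is at most

$$
C_6\,C_4^{\gamma'}\Big(\prod_{i<j}\hat w_i^2\Big)\hat w_j^{\,\gamma_j+\dots+\gamma_k}\le C_6\prod_{i\le k}(C_4\hat w_i)^{\gamma_i},
$$

because $\hat w_j\le\hat w_i$ for $i\ge j$. There are $k\le2^{\gamma'}$ terms, and $\hat w_i\le2C_5t_i$. So the second sum is at most $C_6\Pi(\tau)\le\epsilon/2$.

By (8), one run is $\epsilon$-accurate with probability at least $\frac45$. By Hoeffding's inequality, the median of $O(\ln(1/\delta))$ independent runs is $\epsilon$-accurate with probability at least $1-\delta$. Each run makes $\tilde O(N(\epsilon))$ queries, which completes the proof. ∎
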